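# Sound and Complete Separation for Bayesian Networks with Full Conditional Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what can be read off a Bayesian network when probabilities are full conditional measures on a finite space, so that null events may be conditioned on. D-separation is unsound for h-independence and for full independence; Cozman and Seidenfeld restored soundness by assuming exponentially many instances of contraction. We drop that assumption and give, for each concept, a sound and complete graphical criterion that can be checked in polynomial time. The result covers enhanced bases, the local Markov condition, deterministic nodes and logical constraints. The two criteria agree for enhanced bases but can differ under the Markov condition. Without deterministic nodes, we also characterize the graphs on which the Markov condition makes d-separation sound. If the variables are moreover logically independent, we obtain d-separation on every graph from $\sum_v 2^{|\mathrm{ch}(v)|}$ judgements of independence, where $\mathrm{ch}(v)$ is the set of children of $v$. This exponential dependence cannot be avoided.

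**Keywords:** Bayesian networks, full conditional measures, null events, d-separation, graphoids.

## 1 Introduction

This paper is about reading independence off a directed acyclic graph when conditional probability is primitive. We work with *full conditional measures* [9, 14] on finite spaces. In the usual theory, one judgement of independence per node entails every D-separation, and no other independence [10]. The proof of soundness relies on contraction, a graphoid property that is fragile in the presence of null events.

Cozman and Seidenfeld [5] studied two concepts suited to null events. The first, *h-independence*, is a conditional version of a proposal by Hammond [12]. The second, *full independence*, adds a condition on layers due to Coletti and Scozzafava [3]. Both fail contraction [5, Theorems 1 and 2], and D-separation is unsound for both. The soundness theorem of [5, Theorem 4] therefore assumes, at each chance node, an instance of contraction for every triple of disjoint sets of predecessors. It leaves open what the network entails without this assumption.

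Other work starts from different premises. Cozman [4] introduced layer independence, a concept that satisfies contraction, and networks specified through infinitesimals. Halpern [11] obtained d-separation for plausibility measures that obey a product rule. Asymmetric criteria have been developed for coherent and epistemic irrelevance by Vantaggi [17], Moral [16], and De Bock and de Cooman [8]. De Bock [7] showed that one of these criteria implies a form of h-irrelevance in a particular joint model, the irrelevant natural extension of a credal network. We know of no earlier sound and complete criterion for h-independence or full independence.

Our goal is to supply such criteria. Sections 2 and 3 collect the necessary background. Section 4 presents the main result, Theorem 1, which removes the contraction assumption from the theorem of Cozman and Seidenfeld and identifies exactly which part of its conclusion remains true. Section 5 shows how all of d-separation can be recovered, by restricting the graph or by adding judgements, and how many judgements may be needed.

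## 2 Full Conditional Measures

The set of states $\Omega$ is finite throughout. A *full conditional measure* assigns to each nonempty event $H$ a probability measure $P(\cdot|H)$ concentrated on $H$, so that
$$P(E\cap E'|H)=P(E|E'\cap H)\,P(E'|H)\qquad\text{whenever }E'\cap H\neq\emptyset .$$
The *layer* $L_0$ is the support of $P(\cdot|\Omega)$, the layer $L_1$ is the support of $P(\cdot|\Omega\setminus L_0)$, and so on. The *level* $\circ(E)$ is the least $i$ such that $E$ meets $L_i$, with $\circ(\emptyset)=\infty$. The support of $P(\cdot|H)$ consists of the states of least level in $H$. For events that are not both empty, define the *odds*
$$[E:E']=\frac{P(E|E\cup E')}{P(E'|E\cup E')}\in[0,\infty].$$

Variables are functions on $\Omega$. As in [5], levels refer to $\Omega$, which may have more states than the variables distinguish. We write $x$ for the event $\{X=x\}$, use commas for intersections, and call a combination of values *possible* if its event is nonempty. Variables are *logically independent* if every combination of their possible values is possible.

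We specify measures through pairs $(\kappa,w)$, where $\kappa$ maps states to nonnegative integers and $w$ maps them to positive reals. To condition on $H$, keep the states of $H$ that minimize $\kappa$ and normalize $w$ on them. This is the limit, as $\epsilon\to0$, of conditioning the positive measure proportional to $w\epsilon^{\kappa}$. The result does not change if $\kappa$ is replaced by a function that orders the states in the same way, or if $w$ is multiplied by a positive function of $\kappa$.

If $\kappa(\omega_0)=0$, we can turn $\kappa$ into the level by *padding*. For each $j=1,\dots,\max\kappa$, add a state with $\kappa=j$ at which every variable has the same value as at $\omega_0$. An event defined by the variables that contains a new state also contains $\omega_0$. Such events therefore keep their conditional probabilities, and now satisfy $\circ(E)=\min_E\kappa$.

## 3 Irrelevance and graphoid properties

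The following concepts are those of [5].

**Definition 1** *$X$ is* h-irrelevant *to $Y$ given $Z$, written $(X\ \mathsf{HIR}\ Y\mid Z)$, if*
$$P(y\,|\,E(X),H(Y),z)=P(y\,|\,H(Y),z)$$
*for all $y,z$ and all events $E(X)$, $H(Y)$ defined by $X$, $Y$ respectively, whenever the left side is defined. It is* fully irrelevant*, written $(X\ \mathsf{FIR}\ Y\mid Z)$, if in addition*
$$\circ(x,y,z)+\circ(z)=\circ(x,z)+\circ(y,z)\tag{1}$$
*for all $x,y$ and all possible $z$.* H-independence *and* full independence *require the corresponding irrelevance in both directions.*

Expression (1) passes to functions of $X$ and of $Y$ by minimization. By [5, Theorem 1], h-irrelevance satisfies decomposition and weak union in both arguments, and reverse contraction:
$$((X,X')\ \mathsf{HIR}\ (Y,Y')\mid Z)\Rightarrow(X\ \mathsf{HIR}\ Y\mid Z')\quad\text{for }Z'=Z,\ (X',Z),\ (Y',Z);\tag{2}$$
$$(X\ \mathsf{HIR}\ Y\mid Z)\ \&\ (X'\ \mathsf{HIR}\ Y\mid (X,Z))\Rightarrow((X,X')\ \mathsf{HIR}\ Y\mid Z).\tag{3}$$
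An empty set of variables is irrelevant to everything.

We also use a conditional version of the strong independence of Kohlberg and Reny [13]. Call $X$ and $Y$ *KR-independent* given $Z$ if the full conditional measure of $(X,Y,Z)$ is a limit of measures that are positive on all possible values and make $X$ and $Y$ stochastically independent given $Z$. Passing to the limit shows that this implies h-independence.

**Lemma 1** *$(X\ \mathsf{HIR}\ Y\mid Z)$ holds iff, for all $y\neq y'$ and $z$, the odds $[x,y,z:x,y',z]$ are the same for every $x$ at which they are defined. Their common value is then $[y,z:y',z]$.*

*Proof.* For necessity take $H(Y)=\{y,y'\}$. Conversely, $P(y|\{y,y'\},z)$ is an average over $x$ of $P(y|\{y,y'\},x,z)$, so the common value is as stated. Suppose $H(Y)$ meets the event $(x,z)$, and choose $y'$ with $P(y'|H(Y),x,z)>0$. For $y$ in $H(Y)$, the odds $[x,y,z:x,y',z]=[y,z:y',z]$ are finite, and both $P(y|H(Y),x,z)$ and $P(y|H(Y),z)$ are proportional to them. These distributions are thus equal. Now average over $x$ in $E(X)$. □

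## 4 Separation in Bayesian networks

A *network* consists of a directed acyclic graph on a finite set $V$, a division of $V$ into *chance* and *deterministic* nodes, and a partial order $\preceq$ in which parents precede their children. Write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for parents and children, and put
$$\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\},\qquad U_v=\{u\in V: v\not\preceq u\}.$$
The *judgements* of the network concern variables $X_v$, one for each node:

- if $v$ is deterministic, $X_v$ is a function of $X_{\mathrm{pa}(v)}$;
- if $v$ is a chance node, $X_v$ is independent of $X_{U_v\setminus\mathrm{pa}(v)}$ given $X_{\mathrm{pa}(v)}$.

A measure with variables satisfying these judgements is an *h-model* or a *full model*, according to the concept of independence. Logical independence is not required. When $\preceq$ is total, the judgements form an *enhanced basis* in the sense of [5]. When $\preceq$ is the ancestor order, they form the local *Markov condition*.

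The next example is a variant of [5, Table 2].

**Example 1** Take binary variables $X_1\prec X_2\prec X_3$, no edges, $\kappa=3x_1+x_2+x_3$ and $w=2^{x_1x_3}$. This is a full model. However, given $X_1=x_1$, the odds of $(X_2,X_3)=(0,1)$ against $(1,0)$ are $2^{x_1}$. These odds compare null events at two different nodes, and the basis allows that comparison to depend on an earlier node.

The criteria below trace how far such dependences can travel.

### 4.1 Cells and chains

Let $A,B,C$ be disjoint sets of nodes; we ask whether $X_B$ is irrelevant to $X_A$ given $X_C$. First add to $C$, repeatedly, every deterministic node whose parents are all in $C$, and remove these nodes from $A$ and $B$. The question is unchanged. If $A$ or $B$ is now empty, irrelevance is trivial and we count the sets as separated. We assume from here on that this preparation has been done and that $A$ and $B$ are nonempty.

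Let $W$ consist of $A\cup B\cup C$ and all its ancestors. In the graph induced on $W$, delete every edge that leaves a node of $C$. Merge the connected components that meet $A$ into one set $F_0$. We call $F_0$ and the remaining components *cells*. D-separation, in its pruning form [6, 10], says that $F_0$ does not meet $B$. Three facts follow directly from the construction.

- **(F1)** If $v$ is in the cell $F$, then $\mathrm{fa}(v)\subseteq F\cup C$.
- **(F2)** Each node of $W\setminus C$ is, or descends from, a chance node in its own cell. Indeed, a deterministic node outside $C$ has a parent outside $C$.
- **(F3)** If $\mathrm{fa}(v)\subseteq C$, then $\{v\}$ is a cell.

**Definition 2** *For distinct cells, draw an* arrow *$F\rightsquigarrow F'$ if $F'$ has at least two chance nodes and some chance node of $F$ precedes some chance node of $F'$. A* chain *is a sequence of distinct cells*
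$$F_m\rightsquigarrow\cdots\rightsquigarrow F_1\rightsquigarrow F_0,\qquad m\ge0,$$
*in which $F_m$ meets $B$. It is* reversible *if also $F_i\rightsquigarrow F_{i+1}$ for $0\le i\le m-2$.*

Thus every arrow of a reversible chain, except possibly the one leaving $F_m$, has an opposite.

**Definition 3** *$B$ is* h-separated *from $A$ by $C$ if there is no chain, and* f-separated *from $A$ by $C$ if there is no reversible chain.*

H-separation implies f-separation, which implies D-separation. Both new criteria are reachability tests on the cells, so they take polynomial time.

### 4.2 Soundness, completeness and closure

**Theorem 1** *For every network and all disjoint sets of nodes $A,B,C$:*

*(a) $(X_B\ \mathsf{HIR}\ X_A\mid X_C)$ holds in every h-model iff $B$ is h-separated from $A$ by $C$.*

*(b) $(X_B\ \mathsf{FIR}\ X_A\mid X_C)$ holds in every full model iff $B$ is f-separated from $A$ by $C$.*

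*When the separation in (a) or (b) fails, there is a model of the corresponding kind that violates $(X_B\ \mathsf{HIR}\ X_A\mid X_C)$. It can be chosen so that each variable has at most four values, the chance variables are logically independent, and every judgement of independence also holds in the KR sense.*

The counterexamples are built in Appendix A, and soundness is proved in Appendix B. An independence is entailed exactly when the relevant separation holds in both directions. The last sentence of the theorem shows that strengthening the judgements by KR-independence yields no further h-irrelevances.

**Corollary 1** *For enhanced bases, h-separation and f-separation coincide.*

*Proof.* Take a shortest chain and $i\le m-2$. There is no arrow $F_{i+2}\rightsquigarrow F_i$, although $F_i$ has two chance nodes. As the order is total, the chance nodes of $F_i$ precede all those of $F_{i+2}$, one of which precedes a chance node of $F_{i+1}$. Hence $F_i\rightsquigarrow F_{i+1}$, and the chain is reversible. □

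Under the Markov condition the criteria can differ.

**Example 2** Consider the following graph of chance nodes, with the ancestor order:
$$b\to c_1\to c_2\leftarrow r\to c_3\to a_1\to a_2 .$$
Let $A=\{a_1,a_2\}$, $B=\{b\}$ and $C=\{c_1,c_2,c_3\}$. The only arrows are
$$\{b,c_1\}\rightsquigarrow\{r,c_2,c_3\}\rightsquigarrow\{a_1,a_2\},$$
and this chain is not reversible. With $A$ and $B$ exchanged there is no chain. So $X_A$ and $X_B$ are fully independent given $X_C$ in every full model, yet they fail to be h-independent in some h-model.

**Proposition 1** *In a network without deterministic nodes, $B$ is h-separated from $A$ by $C$ iff $(X_B\ \mathsf{HIR}\ X_A\mid X_C)$ can be derived from the judgements by rules (2) and (3).*

*Proof.* A derivable statement holds in all h-models, so Theorem 1 gives one direction. For the other, assume h-separation.

If $F_0=\{a\}$, put $K=\{a\}$ and $N=\{v\in W:v\preceq a\}$. Otherwise let $N$ be the union of $F_0$ and all cells from which arrows lead to $F_0$, and put $K=N\setminus C$. In both cases $N$ is closed under predecessors in $W$, and no node of $W\setminus N$ has a parent in $K$. Also $A\subseteq K$ and $B\cap K=\emptyset$.

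The nodes of $N\setminus(K\cup C)$ are irrelevant to $K$ given $N\cap C$. In the first case this follows from the judgement at $a$, and in the second there are no such nodes. Now add the nodes of $W\setminus N$ one at a time, respecting $\preceq$. By its judgement and (2), each is irrelevant to $K$ given all earlier nodes outside $K$. Rule (3) then makes $W\setminus(K\cup(N\cap C))$ irrelevant to $K$ given $N\cap C$, and (2) finishes the derivation. □

Theorems 1 and 2 of [5] list identical graphoid properties for the two concepts. Proposition 1 shows that the list suffices for h-models of networks without deterministic nodes. Example 2 shows that for full models neither this list nor any other set of rules valid for h-irrelevance suffices.

## 5 Recovering d-separation

In this section there are no deterministic nodes. The *moral graph* of a set closed under parents joins two of its nodes when they are adjacent or have a common child in the set [15].

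### 5.1 Restricting the graph

**Corollary 2** *The Markov condition entails every d-separation, for either concept of independence, iff the following holds for all distinct nodes $t,t'$. In the moral graph of $t$, $t'$ and their ancestors, every other node is adjacent to $t$ or to $t'$.*

*Proof.* Suppose an ancestor $u$ violates the condition. Take $A=\{t,t'\}$, $B=\{u\}$, and let $C$ contain the remaining ancestors. Then $u\notin F_0$, and the cell of $u$ has an arrow into $F_0$. This d-separation is not an f-separation.

Conversely, suppose some d-separation is not an h-separation. The last arrow of a chain gives a node outside $F_0$ that is an ancestor of some $t\in F_0$. By (F3), passing to a parent if necessary, we obtain such an ancestor $u\notin F_0\cup C$.

If $t\in C$, let $t'$ be a parent of $t$ outside $C$. Otherwise let $t'$ be another node of $F_0\setminus C$ or, if there is none, a child of $t$ in $F_0$. A member of $\{t,t'\}$ that lies in $C$ is then a child of the other. So, among $t$, $t'$ and their ancestors, no edge leaving $u$, $t$ or $t'$ was deleted in forming the cells. Moral adjacency of $u$ to $t$ or $t'$ would therefore put $u$ in $F_0$. Hence the condition fails. □

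The condition holds whenever every ancestor of a node is a parent of it, as in two-layer networks. It fails for a directed path on four nodes.

### 5.2 Enlarging the basis

For a node $v$ and a set $J\subseteq\mathrm{ch}(v)$, obtain $W_{v,J}$ from $V$ by removing the children of $v$ outside $J$, together with their descendants. Let $M_{v,J}$ be the set of neighbors of $v$ in the moral graph of $W_{v,J}$. The corresponding *blanket judgement* says that $v$ is independent of the rest of $W_{v,J}$ given $M_{v,J}$. It is a d-separation, by the moral graph criterion [15].

**Theorem 2** *Interpret independence either as h-independence or as full independence.*

*(a) For logically independent variables, every d-separation is an independence iff the blanket judgements hold. There are at most $\sum_v2^{|\mathrm{ch}(v)|}$ of them.*

*(b) For each $k\ge2$ there is a polytree with $3k+1$ nodes and at most $2^k+5k$ blanket judgements such that any set of its d-separations entailing all the others has at least $2^k$ members. This is so even for logically independent binary variables.*

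*Proof.* (a) Assume the blanket judgements and take a d-separated triple. Put $K=F_0\setminus C$ and $R=W\setminus(K\cup C)$, so that $A\subseteq K$ and $B\subseteq R$.

For $v\in R$, let $J=\mathrm{ch}(v)\cap W$. Then $W\subseteq W_{v,J}$, and $M_{v,J}\subseteq W\setminus K$ by (F1). By (2), $X_v$ is h-irrelevant to $X_K$ given the rest of $W$. By Lemma 1, the odds between two values of $X_K$ do not change when one variable in $R$ changes. Logical independence lets us change these variables one at a time, as in the connectivity argument for intersection [18]. So the odds do not depend on $X_R$, and Lemma 1 and (2) give $(X_B\ \mathsf{HIR}\ X_A\mid X_C)$. Exchange $A$ and $B$ for the other direction.

The judgements with $J=\emptyset$ form the Markov condition. Under full independence, Lemma 4 in Appendix B therefore supplies Expression (1).

(b) Take nodes $b$ and $a_i,c_i,d_i$, with edges $b\to c_i$, $a_i\to c_i$ and $c_i\to d_i$ for $i=1,\dots,k$. For $I\subseteq\{1,\dots,k\}$, the set
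$$\Delta_I=\{d_i:i\in I\}\cup\{a_i:i\notin I\}$$
is d-separated from $b$ by $\{c_i:i\in I\}$. No d-separation has $b$ on one side and both $a_i$ and $d_i$ on the other. So each d-separation separates $b$ from at most one of the sets $\Delta_I$. It is enough to find, for each $\Delta=\Delta_I$, a measure in which the independences that fail are exactly those with $b$ on one side and all of $\Delta$ on the other.

Fix $t\in\Delta$. Give the nodes $u\ne t$ distinct powers of three as coefficients $\lambda_u$, and put $\lambda_t=\sum_{u\in\Delta\setminus\{t\}}\lambda_u$. On binary variables, take
$$\kappa=\sum_u\lambda_ux_u,\qquad w=2^{x_bx_t},$$
with padding. Marginals are obtained by setting the omitted variables to zero, and Expression (1) always holds.

A combination of distinct powers of three with integer coefficients in $[-2,2]$ vanishes only if all its coefficients do. Hence two distinct configurations of equal level differ exactly on $\Delta$. Now compare two values of $X_A$, given values of $X_B$ and $X_C$. Their difference in level does not depend on $X_B$. They can tie only if $\Delta\subseteq A$, and in that case some pair does tie, with odds $2^{x_b}$. So $X_B$ is fully irrelevant to $X_A$ given $X_C$ unless $\Delta\subseteq A$ and $b\in B$, in which case h-irrelevance fails. □

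When the number of children per node is bounded, part (a) replaces the exponentially many conditions of [5, Theorem 4] by linearly many judgements, under the assumptions stated.

## 6 Conclusion

We have examined Bayesian networks whose judgements are interpreted through full conditional measures, and obtained:

- Sound and complete criteria for h-independence and full independence, with no assumption of contraction (Theorem 1).
- The closure of a network without deterministic nodes under the known rules for h-irrelevance, and a consequence of full independence that these rules miss (Proposition 1 and Example 2).
- Without deterministic nodes, the graphs on which the Markov condition gives d-separation (Corollary 2).
- For logically independent variables and no deterministic nodes, a basis for d-separation on any graph, with a nearly matching lower bound on a family of polytrees (Theorem 2).

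We have not treated implication among arbitrary sets of judgements, nor determined which KR-independences a network entails. Extending Theorem 2(a) to logical constraints also remains open.

## A Counterexamples for connected sets

We prove the "only if" parts of Theorem 1, and its last sentence. Transmitting dependence by logical relations is the idea behind completeness in [10]. Here we combine it with repeated use of the effect in Example 1.

### A.1 Models built from noise

Give each chance node a tuple of bits $\xi_v$, and take all configurations of these bits as states. Let $X_v$ be a function of $X_{\mathrm{pa}(v)}$ and, at chance nodes, of $\xi_v$. A pair $(\kappa,w)$ *splits at* $v$ if the marginal measure of $(\xi_v,\xi_{U_v})$ is given by some pair of the form
$$\big(\kappa_1(\xi_v)+\kappa_2(\xi_{U_v}),\ w_1(\xi_v)\,w_2(\xi_{U_v})\big).$$

**Lemma 2** *If $(\kappa,w)$ splits at every chance node, all judgements of independence hold in the KR sense, so we have an h-model. If moreover $\kappa$ is a linear combination of the bits with nonnegative integer coefficients, padding gives a full model.*

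*Proof.* The set $U_v$ is closed under parents, so $X_{U_v}$ is a function of $\xi_{U_v}$. A value of $X_{\mathrm{pa}(v)}$ is thus an event defined by $\xi_{U_v}$, and on this event $X_v$ is a function of $\xi_v$. The positive measures proportional to $w_1w_2\epsilon^{\kappa_1+\kappa_2}$ therefore satisfy the judgement at $v$ stochastically, and they converge to the given measure.

If $\kappa$ is linear, then after padding the level of the intersection of an event defined by $\xi_v$ with one defined by $\xi_{U_v}$ is the sum of their levels. This gives (1). □

Take a shortest chain for part (a), or a shortest reversible chain for part (b). Among its cells, only $F_m$ meets $B$. Variables outside $W$ are taken to be constant, and have no bits. The bits are of three kinds.

- Each chance node of $W\setminus C$ has a *coin*.
- Each chance node of $W$ has a *fault* bit.
- Some chance nodes in the cells of the chain have *special* bits, specified below. Each special bit is either unprimed or primed.

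Every node of $W\setminus C$ carries a *signal*. At a chance node the signal is the coin. At a deterministic node it is a copy of the signal of a fixed parent outside $C$.

The *test* at $v\in W$ passes if the signals in $\mathrm{fa}(v)\setminus C$ have a common value $s$, the unprimed special bits at $v$ equal $s$, and the primed ones equal $1-s$. If $\mathrm{fa}(v)\subseteq C$, the test passes vacuously; by (F3), such a node is not in a cell of the chain.

The *flag* of $v$ is 1 if its test passes and all its parents have flag 1, and is 0 otherwise. A fault bit equal to 1 reverses the flag. Finally, $X_v$ consists of the flag of $v$ and, if $v\notin C$, its signal. Each variable has at most four values. Choosing coins and faults successively shows that the chance variables are logically independent.

Let $z$ say that all flags in $C$ are 1. Let $a^\alpha$ say that all flags in $A$ are 1 and all signals in $A$ are $\alpha$, and define $b^\beta$ likewise. By Lemma 1 it suffices to make
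$$\rho_\beta=[a^1,b^\beta,z:a^0,b^\beta,z]$$
depend on $\beta\in\{0,1\}$.

Every node of $W$ is in $A\cup B\cup C$ or is an ancestor of a node there. So, in the absence of faults, all flags in $A\cup B\cup C$ are 1 exactly when all tests pass. This means that the signal is constant on each component of the pruned graph, and that the special bits have the values it prescribes.

If $m=0$, use no special bits, let $\kappa$ count the faults, and let $w=1$. This gives a full model by Lemma 2. The event $(a^\alpha,b^\beta,z)$ has a state without faults iff $\alpha=\beta$, so $\rho_0=0$ and $\rho_1=\infty$.

Now let $m\ge1$. The states without faults in $(a^\alpha,b^\beta,z)$ correspond to the choices of signals $s_1,\dots,s_{m-1}$ on $F_1,\dots,F_{m-1}$, with $s_0=\alpha$ and $s_m=\beta$. Free signals on other cells only contribute a constant factor.

In both constructions below, $\kappa$ and $w$ ignore the coins, and $\kappa$ strictly increases in every other bit. Hence the marginal of $(\xi_v,\xi_{U_v})$ is obtained by setting to zero the bits at nodes $u\succ v$. Also, one fault outweighs all special bits, so only states without faults affect $\rho_\beta$.

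### A.2 H-models

For $0\le i<m$, use the arrow $F_{i+1}\rightsquigarrow F_i$ to choose chance nodes $q_i\in F_{i+1}$ and $p_i\ne p_i'$ in $F_i$, with $q_i\prec p_i$. Place special bits $d_i,e_i,e_i'$ at $q_i,p_i,p_i'$ respectively. Define
$$g(d,e,e')=6d+3e+2e'-2de,\qquad \tilde g(d,e,e')=4d+2e+e'+2de'.$$

| $d\,e\,e'$ | 000 | 001 | 010 | 011 | 100 | 110 | 101 | 111 |
|---|---|---|---|---|---|---|---|---|
| $g$ | 0 | 2 | 3 | 5 | 6 | 7 | 8 | 9 |
| $\tilde g$ | 0 | 1 | 2 | 3 | 4 | 6 | 7 | 9 |

Table 1: Two functions that order the triples identically.

Here $d$ decides which of $e$ and $e'$ is the greater surprise, much as in conditional importance for preferences [2]. Take $w=1$ and
$$\kappa=\sum_{i<m}10^i\,g(d_i,e_i,e_i')+10^m\cdot(\text{number of faults}).$$

The only terms that could prevent splitting at $v$ are products $d_ie_i$ with $v=q_i$ or $v=p_i$. If $v=q_i$, then $p_i\succ v$, and the product vanishes in the marginal. If $v=p_i$, replace $g$ by $\tilde g$ in the $i$th term. By Table 1, comparison of decimal expansions gives the same ordering as before, and the new product $d_ie_i'$ does not involve $\xi_v$. So Lemma 2 applies.

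When all tests pass, the $i$th digit is $g(s_{i+1},s_i,1-s_i)$. It equals $2+5s_{i+1}$ if $s_i=s_{i+1}$, and is one larger otherwise. Minimizing from the leading digit down forces $s_{m-1}=\dots=s_0=\beta$. Thus $\rho_0=0$ and $\rho_1=\infty$.

### A.3 Full models

Now the chain is reversible. For $i\le m-2$, the two opposite arrows give chance nodes $p_i\neq p_i'$ in $F_i$ and $q_i\ne q_i'$ in $F_{i+1}$ such that
$$p_i\text{ precedes }q_i\text{ or }q_i',\qquad q_i\text{ precedes }p_i\text{ or }p_i'.\tag{4}$$
Indeed, let the arrows be witnessed by $p_i\prec q_i'$ and $q_i\prec p_i'$. If a primed node equals its unprimed partner, replace the primed node by another chance node of that cell.

Place special bits $e_i,e_i',d_i,d_i'$ at $p_i,p_i',q_i,q_i'$ respectively. For $i=m-1$, choose three nodes and bits as in Section A.2, and interpret $d'_{m-1}$ as zero. Put $\sigma_i=e_i+e_i'$ and $\tau_i=d_i+d_i'$, and take
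$$\kappa=\sum_{i<m}9^i(\sigma_i+3\tau_i)+9^m\cdot(\text{number of faults}),\qquad w=2^{\sum_i e_id_i}.$$
The function $\kappa$ is linear. Its ternary expansion determines every $\sigma_i$ and $\tau_i$, so terms $\sigma_i\tau_i$ can be dropped from the exponent of $w$ without changing the measure. To check splitting at $v$, we need only consider products $e_id_i$ with $v=p_i$ or $v=q_i$.

*Case 1: $v=p_i$.* If $v\prec q_i$, the product vanishes in the marginal. Otherwise $d_i'=0$ there, by (4) or because $i=m-1$. Then $e_id_i=\sigma_i\tau_i-e_i'd_i$, and $e_i'd_i$ does not involve $\xi_v$.

*Case 2: $v=q_i$.* If $v\prec p_i$, as always happens for $i=m-1$, the product vanishes. Otherwise $e_i'=0$ by (4). Then $e_id_i=\sigma_i\tau_i-e_id_i'$, and $e_id_i'$ does not involve $\xi_v$.

Lemma 2 thus gives a full model. For fixed $\beta$, all states without faults in $(a^0\cup a^1,b^\beta,z)$ have the same level, and their weights are $\prod_{i<m}2^{s_is_{i+1}}$. Therefore
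$$\rho_\beta=\frac{(M^m)_{1\beta}}{(M^m)_{0\beta}},\qquad M=\begin{pmatrix}1&1\\1&2\end{pmatrix},$$
with rows and columns indexed by $0,1$. Since $\det M^m=1$, we have $\rho_0\ne\rho_1$. □

## B Proof of soundness of h-separation and f-separation

Fix an h-model and a possible value $z$ of $X_C$. A value $x_F$ of a cell is *admissible* if it is possible together with $z$. A configuration $x$ of $W$ is admissible if all its $x_F$ are. By (F1), admissible configurations obey the equations of the deterministic nodes. Every possible configuration that extends $z$ is admissible.

**Lemma 3** *Let $T$ be a single cell, or a union of cells that each have at least two chance nodes. Let $x,x'$ be admissible configurations that agree outside $T$ and are not both impossible. Then $[x:x']$ depends only on $z$, $x_T$, $x_T'$, and the values of $x$ on cells with an arrow into a cell of $T$.*

*Proof.* Let $N$ contain the nodes of $W$ that precede or equal a chance node of $T$. Enumerate $W$ compatibly with $\preceq$, listing $N$ first. Take an initial segment $S$ whose last node $v$ is outside $N$, and put $S'=S\setminus\{v\}\subseteq U_v$. We claim that
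$$[x_S:x'_S]=[x_{S'}:x'_{S'}].$$
If $v$ is deterministic, the events on the two sides are the same. If $v$ is a chance node, then $v\notin T$, so $x$ and $x'$ agree on $\mathrm{fa}(v)$ by (F1). The judgement at $v$ makes $X_v$ h-irrelevant to $X_{S'\setminus\mathrm{pa}(v)}$ given $X_{\mathrm{pa}(v)}$, and Lemma 1 proves the claim.

Consequently $[x:x']=[x_N:x_N']$. As $N$ is closed under parents, $x_N$ and $x_N'$ are determined by their values at chance nodes. If every cell of $T$ has at least two chance nodes, each chance node of $N\setminus T$ lies in a cell with an arrow into $T$, and we are done.

If $T$ has no chance node, then $T\subseteq C$ by (F2), and $x=x'$. Suppose finally that $T$ has a single chance node $v$. Then $\mathrm{pa}(v)\subseteq C$ by (F2), and $x,x'$ agree on $N\setminus\{v\}\subseteq U_v$. The other direction of the judgement at $v$, with Lemma 1, gives $[x_N:x_N']=[x_{\mathrm{fa}(v)}:x'_{\mathrm{fa}(v)}]$. This depends only on $z$, $x_v$ and $x'_v$. □

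When applying Lemma 1 below, we can ignore inadmissible values of its variable $Y$. Odds involving such a value are constantly $0$ or constantly $\infty$ wherever they are defined.

**Proof of soundness in part (a).** A cell $F$ with one chance node receives no arrow. So Lemmas 1 and 3 give
$$(X_{W\setminus F}\ \mathsf{HIR}\ X_F\mid X_C).\tag{5}$$
H-separation implies $B\cap F_0=\emptyset$, so this settles the case in which $F_0$ has one chance node.

Otherwise, let $T$ be the union of $F_0$ and all cells with at least two chance nodes from which arrows lead to $F_0$. Let $R$ be the union of the cells with one chance node and an arrow into $T$, and put $Q=W\setminus(T\cup R)$. No cell in $Q$ has an arrow into $T$, and h-separation gives $B\subseteq Q$.

For each cell $F\subseteq R$, choose $r_F$ with $P(r_F|z)>0$, and let $r$ be the resulting value of $X_R$. By (5) and the chain rule, every nonempty event $E\subseteq\{X_C=z\}$ defined by $X_{T\cup Q\cup C}$ satisfies
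$$P(r|E)=\prod_{F\subseteq R}P(r_F|z)>0.$$
As this number does not depend on $E$, intersecting two such events with $r$ preserves their odds. Hence, for admissible values $t,t'$ of $X_T$ and a value $q$ of $X_Q$,
$$[t,q,z:t',q,z]=[t,q,r,z:t',q,r,z]$$
whenever the left side is defined. By Lemma 3 the right side does not depend on $q$. Lemma 1 gives $(X_Q\ \mathsf{HIR}\ X_T\mid X_C)$, and decomposition finishes the proof. □

**Lemma 4** *In a full model, every admissible configuration is possible, and $\circ(x)=\sum_F\kappa_F(x_F)$ for functions $\kappa_F$ that depend on $z$. If $F_0\cap B=\emptyset$, then Expression (1) holds for $X_A$ and $X_B$ given $X_C$.*

*Proof.* Let $x$ be admissible, and enumerate $W$ compatibly with $\preceq$. For an initial segment $S$ ending in $v$,
$$\circ(x_S)=\circ(x_{S\setminus\{v\}})+\circ(x_{\mathrm{fa}(v)})-\circ(x_{\mathrm{pa}(v)}).$$
This is (1) at a chance node, and is trivial at a deterministic node. The last two terms are finite by (F1). Summing, and grouping the terms by cells, proves the first assertion.

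Given $z$, the possible configurations thus form a product, on which the level is a function of $x_{F_0}$ plus a function of $x_{W\setminus F_0}$. Minimization gives (1). □

**Proof of soundness in part (b).** By Lemma 4, only h-irrelevance remains to be shown. Fix values $a\neq a'$ of $X_A$, at least one of them possible together with $z$. For each value $b$ of $X_B$ that is possible together with $z$, let $\mu_b$ be the distribution of $X_W$ given $(\{a,a'\},b,z)$. By Lemma 1 it suffices to show that $\mu_b(a)$ does not depend on $b$.

By Lemma 4, the support of $\mu_b$ is a product $\prod_FM_F$. Here $M_F$ consists of the minimizers of $\kappa_F$ among the admissible values that are consistent with $\{a,a'\}$ and $b$. This set can depend on $b$ only if $F$ meets $B$. On the support, $\mu_b(x)/\mu_b(x')=[x:x']$. We call these ratios *odds at $F$* when $x$ and $x'$ differ only on $F$.

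Let $\mathcal T$ consist of $F_0$ and the cells joined to it by a path of pairs of opposite arrows, and let $T$ be their union. By f-separation, $B$ meets no cell of $\mathcal T$ and no cell with an arrow into $\mathcal T$.

We use the familiar argument that a positive distribution on a product is determined by its single-coordinate odds [1]. Take $F\in\mathcal T$ and $F'\notin\mathcal T$, and consider four points of the support formed from two values on $F$ and two on $F'$, with all other values fixed. Their cross-ratio is a quotient of two odds at $F$, and also a quotient of two odds at $F'$. At least one of the arrows between $F$ and $F'$ is missing, so by Lemma 3 the cross-ratio is 1.

Changing one cell at a time, we find that the odds at cells of $\mathcal T$ do not depend on the values outside $T$, within the support of $\mu_b$. These odds determine the conditional distribution of $X_T$ given the values outside $T$. That distribution is therefore the same for all such values, and equals the marginal of $X_T$.

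Finally, compare two values $b$ and $b'$. Choose values outside $T$, one set from each support, that agree on every cell not meeting $B$. The sets $M_F$ for $F\in\mathcal T$ are the same in both cases, and by Lemma 3 so are the odds at these cells. Hence $X_T$ has the same marginal under $\mu_b$ and $\mu_{b'}$. Since $A\subseteq T$, we obtain $\mu_b(a)=\mu_{b'}(a)$. □

## References

[1] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36:192–236, 1974.

[2] R. I. Brafman, C. Domshlak, and S. E. Shimony. On graphical modeling of preference and importance. *Journal of Artificial Intelligence Research*, 25:389–424, 2006.

[3] G. Coletti and R. Scozzafava. *Probabilistic Logic in a Coherent Setting*. Kluwer, Dordrecht, 2002.

[4] F. G. Cozman. Independence for full conditional probabilities: Structure, factorization, non-uniqueness, and Bayesian networks. *International Journal of Approximate Reasoning*, 54:1261–1278, 2013.

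[5] F. G. Cozman and T. Seidenfeld. Independence for full conditional measures, graphoids and Bayesian networks. Manuscript, May 17, 2007.

[6] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

[7] J. De Bock. Credal networks under epistemic irrelevance. *International Journal of Approximate Reasoning*, 85:107–138, 2017.

[8] J. De Bock and G. de Cooman. Credal networks under epistemic irrelevance: The sets of desirable gambles approach. *International Journal of Approximate Reasoning*, 56:178–207, 2015.

[9] L. E. Dubins. Finitely additive conditional probabilities, conglomerability and disintegrations. *Annals of Probability*, 3:89–99, 1975.

[10] D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20:507–534, 1990.

[11] J. Y. Halpern. Conditional plausibility measures and Bayesian networks. *Journal of Artificial Intelligence Research*, 14:359–389, 2001.

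[12] P. J. Hammond. Elementary non-Archimedean representations of probability for decision theory and games. In P. Humphreys, editor, *Patrick Suppes: Scientific Philosopher*, volume 1, pages 25–59. Kluwer, Dordrecht, 1994.

[13] E. Kohlberg and P. J. Reny. Independence on relative probability spaces and consistent assessments in game trees. *Journal of Economic Theory*, 75:280–313, 1997.

[14] P. Krauss. Representation of conditional probability measures on Boolean algebras. *Acta Mathematica Academiae Scientiarum Hungaricae*, 19:229–241, 1968.

[15] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[16] S. Moral. Epistemic irrelevance on sets of desirable gambles. *Annals of Mathematics and Artificial Intelligence*, 45:197–214, 2005.

[17] B. Vantaggi. The L-separation criterion for description of cs-independence models. *International Journal of Approximate Reasoning*, 29:291–316, 2002.

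[18] N. Wilson. Generating graphoids from generalised conditional probability. In *Conference on Uncertainty in Artificial Intelligence*, 1994.
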